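# Square-Root Speed-Up for the Fiber Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fiber algorithm of Diaconis, Holmes and Neal is a non-reversible Metropolis sampler that stores one sign for each direction of motion. We prove that it removes diffusive behaviour on constrained, non-product state spaces. For convex lattice models with bounded interactions, in any dimension, a directed run of length $r$ is as effective as exact resampling of a segment of length $r$. For every Markov basis and every fiber, the relaxation time is of the order of the diameter, which is the square root of that of the reversible walk. With a Graver basis, the square-root law also holds for hypergeometric and all other separable log-concave weights. On polytopes defined by sums and differences of two coordinates, the speed-up extends to the dependence on dimension. For example, for large $n$, order-preserving maps from any $d$-element partial order to $\{0,\ldots,n\}$ are sampled from a cold start in $O(n\log^{3/2}d)$ sweeps.

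**Keywords:** Non-reversible Markov chain, fiber algorithm, Markov basis, contingency table, hypocoercivity.

## 1 Introduction

A reversible walk with short steps needs about $n^2$ steps to cross a region of size $n$. Diaconis, Holmes and Neal [8] showed that on a path, remembering the direction of travel reduces this to order $n$. Their aim was a sampler for multivariate problems, and for these they proposed the *fiber algorithm*, which runs the directed walk along lines in several directions. They reported large gains on contingency tables, and stated without proof that the algorithm also speeds up the general Markov basis walks of Diaconis and Sturmfels [9]. They cautioned that coordinate lines might be inadequate when the variables are strongly dependent.

The theory that followed has gone in other directions. Chen, Lovász and Pak [5] showed that extra state variables can save at most about a square root, and built near-optimal chains from a global description of the state space. Sharp results for explicit discrete chains have mainly concerned paths and tori [13, 12]. There is a substantial theory in continuous space [18, 11, 15, 10], resting on smoothness of the target or on Gaussian velocities. Neither is available on the lattice points of a polytope, where the boundary is a staircase, some lines may hold only two points, and motion in one direction causes reversals in the others.

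We analyse the fiber algorithm in this setting. Our first theorem compares it with the Gibbs sampler, with a constant that does not depend on the dimension. The second determines its relaxation time for every Markov basis, uniformly over all fibers. The third identifies a class of strongly dependent models on which it gains a square root in the dimension as well. On these models, two successive rejections combine into an elastic collision, so the signs behave like momenta.

After the proofs we give examples, including a proof of the conjecture on polynomial weights made in [8]. We then compare the results with recent work and describe their limitations.

## 2 Reversible and directed walks along lines

Let the *moves* $v_1,\ldots,v_d$ be non-zero vectors of a lattice in $\mathbb Z^m$. On a translate of this lattice, consider
$$\pi(x)\;\propto\;e^{-U(x)},\qquad U(x)=\sum_{c=1}^m U_c(x_c), \tag{2.1}$$
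where each $U_c:\mathbb Z\to(-\infty,\infty]$ is convex. We assume that the support $\mathcal X$ is finite and has at least two points. Any sum of convex functions of integer linear forms can be put in this form, by treating each linear form as an extra coordinate. Infinite values encode hard constraints.

Write $i\sim j$ if the supports of $v_i$ and $v_j$ meet, so that in particular $i\sim i$. Put
$$M=\max_i|v_i|_\infty,\qquad \Delta=\max_i\#\{j:j\sim i\},\qquad a(x,w)=\min\{1,\pi(x+w)/\pi(x)\}.$$
For a height model with convex gradient interactions on a graph, $M=1$ and $\Delta$ is at most one more than the maximum degree.

The fiber algorithm has states $(x,z)\in\mathcal X\times\{\pm1\}^d$. An update in direction $i$ has two steps.

1. Put $w=z_iv_i$. With probability $a(x,w)$, replace $x$ by $x+w$. Otherwise reverse $z_i$.
2. With probability $\theta$, reverse $z_i$. We call this a *spontaneous* reversal.

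Let $\sigma_i$ reverse the $i$th sign, and put $\Theta_iu(x,z)=(1-\theta)u(x,z)+\theta u(x,\sigma_iz)$. The update operator is
$$T_iu(x,z)=a(x,w)\,\Theta_iu(x+w,z)+(1-a(x,w))\,\Theta_iu(x,\sigma_iz). \tag{2.2}$$
It preserves $\tilde\pi=\pi\otimes\nu$, where $\nu$ is uniform on the signs [8].

Except in Section 6.3, each direction is updated at the times of a rate one Poisson process. A unit of time is thus one *sweep*, and the generator is $\sum_i(T_i-I)$. The *relaxation time* of a chain is the least time after which its semigroup has reduced the $L^2$ norm of every mean-zero function by a factor $e$. For a reversible chain, this is the inverse spectral gap. We write $t_{\rm fib}(\theta)$, $t_{\rm Met}$ and $t_{\rm Gibbs}$ for the relaxation times of the fiber algorithm, the Metropolis walk with steps $\pm v_i$, and the Gibbs sampler on the lines $x+\mathbb Zv_i$. The Metropolis walk has Dirichlet form $\frac12\sum_i\mathcal N_i$, where
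$$\mathcal N_i(f)=\sum_x\min\{\pi(x),\pi(x+v_i)\}\,(f(x+v_i)-f(x))^2.$$

We also need chains between Metropolis and Gibbs. For an integer $r\ge2$, a *window* is a set of $r$ consecutive points of a line $x+\mathbb Zv_i$. The *window sampler* picks one of the $r$ windows in direction $i$ that contain the current point, and resamples from $\pi$ conditioned on that window. Its Dirichlet form is
$$\mathcal H_r=\sum_i\mathcal H_{r,i},\qquad \mathcal H_{r,i}(f)=\frac1r\sum_{W\text{ in direction }i}\pi(W)\,{\rm Var}_W(f).$$
Let $t_r$ be its relaxation time.

**Lemma 1** *(a) Let $q$ be a measure on pairs $(x,y)$ that are at most $r/2$ steps apart in direction $i$. If both marginals of $q$ are at most $\kappa\pi$, then $\sum q(x,y)(f(x)-f(y))^2\le8\kappa\,\mathcal H_{r,i}(f)$.*

*(b) $\mathcal H_{r,i}\le r^2\mathcal N_i$.*

**Proof:** The pairs inside a window $W$ contribute at most $4\kappa\,\pi(W){\rm Var}_W(f)$, and each pair lies in at least $r/2$ windows. This gives (a).

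By Cauchy–Schwarz, $\pi(W){\rm Var}_W(f)$ is at most $r$ times a sum over the edges of $W$. Each edge contributes its squared increment times the mass of the lighter side of $W$. By log-concavity, this mass is at most $r$ times that of the lighter endpoint. Summing over $W$ gives (b). $\diamond$

It follows that $t_{\rm Met}\le2r^2t_r$, and that $t_r\le4t_{\rm Gibbs}$ if no line has more than $r/2$ points in $\mathcal X$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 3 A directed run is as effective as a jump

A reversible walk takes time $r^2$ to imitate one update of the window sampler. Our first result is that the fiber algorithm takes time $r$, even though all its directions are in motion at once.

**Theorem 1** *For every distribution (2.1) and every integer $r\ge2$,*
$$t_{\rm fib}(1/r)\;\le\;C\,M^2\Delta^3\,r\,t_r .$$

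The proof follows two walkers that approach each other along a line while making the same moves in all other directions. When they meet, their states differ in one sign only. We keep track of such pairs with a quadratic functional, in the spirit of Bony's functional in kinetic theory [4]. As in [1], we obtain a Poincaré inequality only after integrating over time.

Until the end of Section 3.2, we fix $i$ and write $v=v_i$.

### 3.1 The flat part of a line

For $x\in\mathcal X$, let $\rho(x)$ be the largest integer $n\in[0,r]$ for which both $U(x+nv)$ and $U(x-nv)$ are at most $U(x)+1$.

**Lemma 2** *Let $\rho=\rho(x)$, $\phi(n)=U(x+nv)-U(x)$ and $w=\pm v_j$.*

*(a) If $\rho\ge1$, then $|\phi(n)|\le|n|/\rho$ for $|n|\le\rho$. On $[-\rho/2,\rho/2]$, the increments of $\phi$ are at most $4/\rho$ in absolute value.*

*(b) If $x+w\in\mathcal X$, then $|\rho(x+w)-\rho(x)|\le2M$.*

*(c) If $\rho\ge4M$ and $y=x+nv$ with $0\le n\le\rho/4$, then $a(x,w)$ and $a(y,w)$ agree within a factor $e^{8M/\rho}$.*

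*If $j\not\sim i$, the quantities compared in (b) and (c) are equal.*

**Proof:** Part (a) follows from convexity of $\phi$, and the last assertion follows from (2.1).

Let $U^*$ be the sum of the $U_c$ over the support of $v$, and put $\psi(n)=U^*(x+w+nv)-U^*(x+w)$. For $c$ in this support, $x_c+w_c$ lies between $x_c-Mv_c$ and $x_c+Mv_c$. Increments of a convex function are monotone, so for $0\le n\le\rho-M$,
$$\phi(n-M)-\phi(-M)\;\le\;\psi(n)\;\le\;\phi(n+M)-\phi(M).$$
By (a), the right side is at most 1 when $n\le\rho-2M$. The same holds with $-v$ in place of $v$. Hence $\rho(x+w)\ge\rho-2M$, and (b) follows by symmetry.

In case (c), the display gives $|\psi(n)-\phi(n)|\le8M/\rho$. This is the difference between the changes in $U^*$ under the proposals $y\to y+w$ and $x\to x+w$. The other coordinates contribute equally to the two proposals. $\diamond$

Put $\Lambda=50M\Delta$ and $R=\rho/\Lambda$. One move changes $R$ by at most $\eta=1/(25\Delta)$. Define
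$$\mathcal D_i(f)=\sum_{x:\,R(x)\ge2}\frac{\pi(x)}{R(x)}\sum_{1\le g\le R(x)-1}(f(x)-f(x+2gv))^2 .$$

**Lemma 3** $\ \mathcal H_{r,i}\le C\Lambda^2(\mathcal D_i+\mathcal N_i)$.

**Proof:** We work on one line, identified with $\mathbb Z$. Divide the support into intervals from left to right, giving an interval that starts at $n$ the length $\max\{1,\lfloor R(n)/4\rfloor\}$. Let $I'$ be the successor of $I$. The lengths of $I$ and $I'$ are comparable to the value of $1+R$ at any point of $I\cup I'$. With $f_I$ the conditional mean on $I$, put
$$e(I)=\pi(I){\rm Var}_I(f)+\min\{\pi(I),\pi(I')\}(f_I-f_{I'})^2 .$$
The last interval is a single point, and for it we put $e(I)=0$.

If $I$ and $I'$ are single points, $e(I)$ is a term of $\mathcal N_i$. Otherwise $R\ge7$ on $I\cup I'$, and $\pi$ varies there by a factor of at most $e^2$. Any two points of $I\cup I'$ at even distance then give a term of $\mathcal D_i$. Two points at odd distance are joined by at most one such pair and one edge. Therefore
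$$\sum_Ie(I)\le C(\mathcal D_i(f)+\mathcal N_i(f)).$$

Given a window $W$, let $W'$ be the union of the intervals that meet it. Then $|W'|\le3r$. Cut $W'$ between consecutive intervals $I$ and $I'$, and let $n$ be the lighter endpoint of the cut edge. We claim that one side has mass at most $C(\rho(n)+1)\pi(n)$.

If $\rho(n)=r$, this holds because $\pi\le\pi(n)$ on the side containing $n$. If $\rho(n)<r$, then in one of the two directions $U$ rises by more than 1 in $\rho(n)+1$ steps. Convexity bounds the mass $k$ steps away in that direction by $e^{2-k/(\rho(n)+1)}\pi(n)$, and the claim follows by summing.

The lighter side thus has mass at most $C\Lambda\min\{\pi(I),\pi(I')\}$. Cheeger's inequality for the path of intervals now gives
$$\pi(W){\rm Var}_W(f)\le\pi(W'){\rm Var}_{W'}(f)\le C\Lambda^2\sum_{I\subseteq W'}e(I).$$
Each interval meets at most $2r$ windows, so summing over $W$ proves the lemma. $\diamond$

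### 3.2 Two approaching walkers

Take $\theta=1/r$, and let $\mathcal E_j(u)=\langle u,(I-T_j)u\rangle_{\tilde\pi}$. This is half the mean squared change of $u$ in a stationary update. When $\mathcal N_j$, $\mathcal D_j$ or $\mathcal H_r$ is applied to a function $u(x,z)$, we apply it for each $z$ and average.

Put $O_j(x,z)=(u(x,\sigma_jz)-u(x,z))^2$. Then
$$\mathcal N_j(u)\le4\mathcal E_j(u),\qquad E\,O_j\le4r\,\mathcal E_j(u). \tag{3.3}$$
The first bound counts accepted moves with no spontaneous reversal. For the second, split $E\,O_j$ using the weights $1-a$ and $a$, where $a=a(x,z_jv_j)$. The first part is controlled by rejected moves. By detailed balance, the second part equals $E[a\,O_j(x+z_jv_j,z)]$. This compares the two outcomes of an accepted move, which have probabilities $1-\theta$ and $\theta$. Comparing each outcome with the starting state gives the bound.

We collect the local differences in
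$$J_j(x,z)=O_j(x,z)+\sum_{w=\pm v_j}a(x,w)\Big[O_j(x+w,z)+r\,(u(x+w,z)-u(x,z))^2\Big].$$
By (3.3) and detailed balance, $E\,J_j\le20r\,\mathcal E_j(u)$. Let $J(x)$ be the average over $z$ of $\sum_{j\sim i}J_j(x,z)$.

**Lemma 4** *If $\partial_tu_t=\sum_j(T_j-I)u_t$, then for every $T\ge r$,*
$$\int_r^T\mathcal D_i(u_t)\,dt\;\le\;Cr\sum_{j\sim i}\int_0^T\mathcal E_j(u_t)\,dt .$$

**Proof:** In this proof, $R=\min\{\rho(x),t\}/\Lambda$. This agrees with the earlier $R$ for $t\ge r$. It changes by at most $\eta$ in one move, and $0\le\partial_tR\le\eta$. For $F\ge0$,
$$\sum_{x:\,R(x)\ge1/2}\frac{\pi(x)}{R(x)}\sum_{0\le n\le6R(x)}F(x+nv)\;\le\;C\,E_\pi F. \tag{3.4}$$
Indeed, for $y=x+nv$ in this sum, $\pi(x)\le e\,\pi(y)$ and $|R(y)-R(x)|\le R(x)/4$. So each $y$ occurs at most $CR(y)$ times, each time with weight at most $C\pi(y)/R(y)$.

Let $z^+$ and $z^-$ be $z$ with its $i$th sign set to $+1$ and $-1$. Define
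$$G_g(x,z)=u_t(x,z^+)-u_t(x+2gv,z^-),$$
and let $Q_g(x)$ be the average of $G_g^2$ over $z$. Our functional is
$$B(t)=\sum_x\sum_{g\ge1}\pi(x)\,k_g(x)\,Q_g(x),\qquad k_g=(1-g/R)_+ ,$$
with $k_g=0$ when $R=0$. It is non-negative and locally Lipschitz in $t$, and $B(0)=0$.

Suppose $k_g(x)>0$, and put $y=x+2gv$. Then $\rho(x)>\Lambda$ and $2g\le\rho(x)/25$, so Lemma 2 applies. In particular, a move that is possible from $x$ is possible from $y$. From (2.2),
$$\partial_tG_g(x,z)=G_{g-1}(x+v,z)-G_g(x,z)+\sum_{j\ne i}(T_j-I)G_g(x,z)+S, \tag{3.5}$$
where, with $w_j=z_jv_j$,
$$\begin{aligned}S={}&\big[T_iu(x,z^+)-u(x+v,z^+)\big]-\big[T_iu(y,z^-)-u(y-v,z^-)\big]\\&+\sum_{j\sim i,\ j\ne i}\big(a(x,w_j)-a(y,w_j)\big)\big(\Theta_ju(y+w_j,z^-)-\Theta_ju(y,\sigma_jz^-)\big).\end{aligned}$$
The first two brackets come from rejections and spontaneous reversals in direction $i$. These have probability at most $C/\rho(x)$, since $\rho(x)\le r$. In the sum, Lemma 2(c) gives $|a(x,w_j)-a(y,w_j)|\le CM\,a(y,w_j)/\rho(x)$. The average of $S^2$ over $z$ is therefore at most
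$$CM^2\Delta\,\rho(x)^{-2}\,(J(x)+J(y))\;\le\;C\,R(x)^{-2}\,(J(x)+J(y)). \tag{3.6}$$

Multiply (3.5) by $2G_g$. By Jensen's inequality and $2G_gS\le G_g^2/(8R)+8RS^2$,
$$\partial_tG_g^2\le G_{g-1}^2(x+v,z)-G_g^2+\sum_{j\ne i}(T_j-I)G_g^2+\frac{G_g^2}{8R}+8RS^2 .$$
Now sum against $\tilde\pi k_g$. By (3.4) and (3.6), the terms in $S^2$ total at most $C\,E_\pi J$. So do the terms in $Q_0$, since $G_0^2=O_i$.

In the remaining terms, we move each $T_j$ onto $k_g$. Its adjoint $T_j^*$ is a Markov operator that changes $x$ by $0$ or $\pm v_j$, and it fixes $k_g$ unless $j\sim i$. The coefficient of $\tilde\pi(x,z)G_g^2(x,z)$ becomes
$$\partial_tk_g+\frac{\pi(x-v)}{\pi(x)}k_{g+1}(x-v)-k_g+\sum_{j\sim i,\ j\ne i}(T_j^*-I)k_g+\frac{k_g}{8R}.$$
This vanishes unless $g<R+\eta$, in which case $R>1/2$. Raising $R$ by $\eta$ raises any $k_g$ by at most $\eta/R$. Also $\pi(x-v)/\pi(x)\le1+\eta/R$. The coefficient is therefore at most
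$$k_{g+1}-k_g+\frac{(\Delta+2)\eta+1/8}{R}\;\le\;k_{g+1}-k_g+\frac1{4R}.$$

For $g\le R-1$, this is at most $-1/(2R)$. There are at most two further values of $g$, and for them it is at most $1/R$. For these values, Cauchy–Schwarz along the line gives $Q_g(x)\le C\sum_{0\le n\le2g}J(x+nv)$. Here we used $2g\le r$ and the factor $r$ in $J_i$. Applying (3.4) again,
$$B'(t)\le-\frac12\sum_{x:\,R(x)\ge2}\frac{\pi(x)}{R(x)}\sum_{1\le g\le R(x)-1}Q_g(x)+C\,E_\pi J. \tag{3.7}$$

Finally, the average over $z$ of $(u(x,z)-u(y,z))^2$ is at most $2Q_g(x)+2J(x)+2J(y)$. So for $t\ge r$, $\mathcal D_i(u_t)$ is at most twice the double sum in (3.7), plus $C\,E_\pi J$. Integrating (3.7) from $0$ to $T$ proves the lemma. $\diamond$

**Proof of Theorem 1:** Let $u_0$ have mean zero and norm one. Then $\sum_j\int_0^\infty\mathcal E_j(u_t)\,dt\le1/2$. Conditioning on $z$ and using the Poincaré inequality for $\nu$,
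$$\|u_t\|^2\le t_r\,\mathcal H_r(u_t)+\tfrac14\sum_jE\,O_j .$$
Integrate from $r$ to $T$, and apply Lemmas 3 and 4 and (3.3). Since $\|u_t\|$ decreases,
$$(T-r)\,\|u_T\|^2\le C\Lambda^2\Delta\,r\,t_r+r .$$
Testing $\mathcal H_r$ on a non-constant coordinate shows that $t_r\ge1/\Delta$. Hence $T=CM^2\Delta^3r\,t_r$ makes $\|u_T\|\le1/e$. $\diamond$

## 4 The square-root law for Markov bases

Let $A$ be an integer matrix whose fibers $\mathcal X_b=\{x\in\mathbb N^m:Ax=b\}$ are finite. A *Markov basis* is a finite subset of the integer kernel of $A$ whose moves connect every fiber. A sum of vectors is *conformal* if all its terms lie in one closed orthant. The *Graver basis* $\mathcal G$ consists of the non-zero kernel vectors that are not conformal sums of two non-zero kernel vectors. It is finite and symmetric, and every integer kernel vector is a conformal sum of its elements [24].

Let $\pi$ have the form (2.1) on $\mathcal X_b$, and put $s=1+\max_c{\rm Var}_\pi(x_c)^{1/2}$. In this section, constants depend on $A$ and the moves, but not on $b$ or on the $U_c$.

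**Theorem 2** *Suppose that either*

*(a) $\pi$ is uniform on $\mathcal X_b$ and the moves form a Markov basis, or*

*(b) the $U_c$ are arbitrary convex functions and the moves include $\mathcal G$ up to sign.*

*Then for a suitable constant $C_0$ and $\theta=1/\lceil C_0s\rceil$,*
$$c\,s\le t_{\rm fib}(\theta)\le C\,s,\qquad c\,s^2\le t_{\rm Met}\le C\,s^2 .$$
*The lower bound on $t_{\rm fib}$ holds for every $\theta$. In case (a), $s$ is comparable to the diameter of $\mathcal X_b$.*

**Proof of the lower bounds:** Let $f$ be a centred coordinate of maximal variance. Its Metropolis Dirichlet form is at most $C$. In time $t$, the semigroup of the fiber algorithm changes $f$ by at most $Ct$. Both relaxation times are also at least $c$, because the generators have norm at most $2d$. These facts give the two bounds. $\diamond$

For the upper bounds, we show that $t_r\le C$ when $r\ge C_0s$. The paths in the next lemma are of the kind used by Stanley and Windisch [23]. We bound their congestion by a complementary-point encoding, as in [14].

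**Lemma 5** *In both cases, if $x$ and $y$ are independent with law $\pi$, then*
$$E\big[(f(x)-f(y))^2;\ |x-y|_1\le r/2\big]\le C\,\mathcal H_r(f).$$

**Proof:** For each value of $y-x$, choose a conformal representation $y-x=\sum_{g\in\mathcal G}\lambda_gg$, with $\lambda_g\in\mathbb N$, that maximizes $\sum\lambda_g^2$. Call $g$ *large* if $\lambda_g>C_1$. For a suitable $C_1$, the large vectors are linearly independent. Otherwise they would satisfy an integer relation $\sum\kappa_gg=0$ with $|\kappa_g|\le C_1$, and one of $\lambda\pm\kappa$ would have a greater sum of squares.

The *type* of $(x,y)$ records the set of large vectors and the values of the other coefficients. There are at most $C$ types.

For each $h\in\mathcal G$, fix a sequence $0=p_0,p_1,\ldots,p_l=h$ whose increments are moves or their negatives, and which satisfies $h^-+p_k\ge0$. Here $h^-$ is the negative part of $h$. In case (a), such a sequence exists by the definition of a Markov basis. In case (b), take $l=1$.

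Order $\mathcal G$, and travel from $x$ to $y$ through the points
$$W=x+\sum_{g<h}\lambda_gg+\lambda_hp_k .$$
They lie in $\mathcal X_b$, because $x\ge\sum\lambda_gg^-$. We claim that for fixed $h$ and $k$, the law of $W$ is at most $C\pi$. Put
$$W'=x+\sum_{g>h}\lambda_gg+\lambda_hp',\qquad p'\in\{0,h\}.$$
We choose $p'$ according to the type. If $h$ is large, we require that $p'-p_k$ lie outside the span of the other large vectors. This is possible because the two candidates differ by $h$. In case (b), we always take $p'=h-p_k$, which meets the requirement.

The type and $W'-W$ now determine all the $\lambda_g$. Hence the type, $W$ and $W'$ together determine $(x,y)$. Moreover,
$$\pi(x)\pi(y)\le\pi(W)\pi(W').$$
In case (a) this is an equality. In case (b) it follows from convexity of the $U_c$, since $W+W'=x+y$ and $W$ lies between $x$ and $y$ in each coordinate. Summing over types and over $W'$ proves the claim.

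The path has at most $C$ segments. When $|x-y|_1\le r/2$, each segment consists of at most $r/2$ steps along a line. Cauchy–Schwarz and Lemma 1(a) complete the proof. $\diamond$

Let $x^*$ be a mode, and normalize so that $U(x^*)=0$. Let $L_g$ be the largest $\lambda\in\mathbb N$ with $U(x^*+\lambda g)\le1$, and put $L=1+\max_gL_g$. For a conformal sum $\delta+\delta'$, convexity of the $U_c$ gives
$$U(x^*+\delta+\delta')\ge U(x^*+\delta)+U(x^*+\delta'). \tag{4.8}$$

**Lemma 6** *We have $L\le Cs$. In case (a), the diameter of $\mathcal X_b$ is at most $CL$.*

**Proof:** Write $x=x^*+\sum\lambda_gg$ conformally. In case (a), $x^*+\lambda_gg\in\mathcal X_b$, so $\lambda_g\le L_g$. This bounds the diameter. In general, (4.8) and convexity give
$$U(x)\ge\sum_g\Big(\frac{\lambda_g}{L_g+1}-1\Big).$$

For a small constant $\kappa$, let $P=\{\sum\lambda_gg:\lambda_g\in\mathbb N,\ \lambda_g\le\kappa L_g\}$. Divide $\mathbb N^{\mathcal G}$ into boxes with sides $\lfloor\kappa L_g\rfloor+1\ge\kappa(L_g+1)/2$. Each box maps onto a translate of $P$. Summing a geometric series over the boxes gives $\sum_xe^{-U(x)}\le C|P|$.

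Let $h$ maximize $L_h$. If $\kappa|\mathcal G|\le1/2$, convexity gives $U\le1$ on both $x^*+P$ and $x^*+\lfloor L_h/2\rfloor h+P$. Each of these sets therefore has probability at least $c$. For small $\kappa$, they are at least $L_h/4-1$ apart in some coordinate. Hence $s\ge cL$. $\diamond$

**Proof of Theorem 2:** In case (a), Lemma 6 shows that $s$ is comparable to the diameter. Lemma 5 then gives $t_r\le C$ for $r\ge C_0s$.

In case (b), we must also control the tails. Put $\beta=1/(4|\mathcal G|)$ and $n=L/\beta$. Let $\mathcal M$ be the Metropolis generator that proposes $x\to x+ng$ at rate one for each $g\in\mathcal G$, and let $V=e^{\beta U}$. No proposal contributes more than $\beta$ to $\mathcal MV/V$, since $e^{-t}(e^{\beta t}-1)\le\beta$ for $t\ge0$.

Let $\mathcal B$ be the ball of radius $Cn$ about $x^*$. For $x\in\mathcal X\setminus\mathcal B$, some coefficient $\lambda_g$ of $x-x^*$ is at least $n$. Then (4.8) gives
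$$U(x)-U(x-ng)\ge U(x^*+ng)\ge1/\beta,$$
so the proposal $x\to x-ng$ contributes at most $-1/2$. Thus $-\mathcal MV/V\ge1/4$ outside $\mathcal B$, and $-\mathcal MV/V\ge-1/4$ everywhere.

For a reversible generator and $V>0$, the quantity $E[f^2(-\mathcal MV/V)]$ is at most the Dirichlet form of $f$, as in [2]. This follows edge by edge from $2f(x)f(y)\le f(x)^2V(y)/V(x)+f(y)^2V(x)/V(y)$. Taking $f=1$ shows that $\pi(\mathcal B)\ge1/2$. For general $f$ and $r\ge2n$, Lemma 1(a) gives
$$E[f^2;\mathcal B^c]\le E[f^2;\mathcal B]+C\,\mathcal H_r(f).$$
Centre $f$ on $\mathcal B$. For $r\ge CL$, Lemma 5 bounds $E[f^2;\mathcal B]$ by $C\mathcal H_r(f)$. By Lemma 6, we again have $t_r\le C$ for $r\ge C_0s$.

In both cases, Theorem 1 and the bound $t_{\rm Met}\le2r^2t_r$ complete the proof. $\diamond$

## 5 The square root in high dimensions

When the variables are strongly dependent, lines are short and the Gibbs sampler is itself diffusive. We now show that the fiber algorithm can remove this second source of diffusion too.

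Let $K=\{x\in\mathbb R^d:a_e\cdot x\le b_e\text{ for all }e\}$ be bounded, with non-empty interior, where each inequality defines a distinct facet, or *wall*. Suppose that each $b_e$ is an integer, and that each $a_e$ has one or two non-zero entries, equal to $\pm1$. Let $\mu$ be uniform on $K$. Let $\tau$ be any number such that
$$W_2(q,\mu)^2\le2\tau^2\,{\rm KL}(q\,\|\,\mu)\quad\text{for all laws }q, \tag{5.9}$$
where $W_2$ is the quadratic Wasserstein distance and KL is relative entropy.

For a convex body, the least such $\tau^2$ is comparable to the logarithmic Sobolev constant [25]. The diffusive time scale on $nK\cap\mathbb Z^d$ is therefore $(n\tau)^2$ sweeps.

Let $Q\subseteq K$ be an axis-parallel cube of side $\alpha\le1$. Its volume may be exponentially smaller than that of $K$.

**Theorem 3** *Let $N$ be at least a large absolute constant, and at least $d$, ${\rm diam}\,K$, $1/\alpha$, $\tau$ and $1/\tau$. Run the fiber algorithm for the uniform distribution on $nK\cap\mathbb Z^d$, with coordinate moves and*
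$$\theta=\gamma/n,\qquad\gamma=\sqrt{\log N}/\tau .$$
*Start it uniformly on $(nQ\cap\mathbb Z^d)\times\{\pm1\}^d$. For all sufficiently large $n$, its total variation distance from stationarity after $C\,n\tau\,(\log N)^{3/2}$ sweeps is at most $1/N$.*

We first identify the limit of the chain as a billiard, and then bound the entropy of the billiard.

### 5.1 Rejections as elastic collisions

Define $(X_t,Z_t)\in K\times\{\pm1\}^d$ as follows. It starts uniformly on $Q\times\{\pm1\}^d$, and $X$ moves with velocity $Z$. Each sign reverses spontaneously at rate $\gamma$. When $X$ reaches wall $e$ with $a_e\cdot Z>0$, the signs in the support of $a_e$ are reversed. Since $Z$ then agrees with $a_e$ on this support, the change is $Z\to Z-2a_e$. This is mirror reflection in the wall.

Let $\omega$ record the times and coordinates of the spontaneous reversals. Let $\Phi_\omega$ map the initial state to the state at time $t$.

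**Lemma 7** *For almost every $\omega$, the map $\Phi_\omega$ is defined almost everywhere, is injective, and preserves $\mu\otimes\nu$. The density $q^0_t$ of $X_t$ is at most $\alpha^{-d}$. For $t\le2N^2$ and all $h\in\mathbb R^d$,*
$$\|q^0_t(\cdot+h)-q^0_t\|_1\le N^C|h| .$$

**Proof:** Define the *phases* $y_i=Z_iX_i\bmod1$. These correspond to the circle labelling of the one-dimensional walk in [8]. A phase increases at unit speed, and a spontaneous reversal negates it. At a one-variable wall, $y_i=0$, so reflection fixes the phase. At a two-variable wall, $y_i+y_j=0$, so reflection exchanges the two phases.

If we exchange labels at such collisions, the reversal clocks remain independent Poisson processes. The relabelled phases are therefore independent. Each has density at most $1/\alpha$ at all times.

The *margin* of $x$ is the least distance from $\mathbb Z$ of the numbers $x_i$ and $x_i\pm x_j$, for $i\ne j$. It is a function of the unlabelled phases. Call a trajectory $\eta$-*regular* if its margin exceeds $\eta$ at time $0$, at time $t$, and at each spontaneous reversal. By independence,
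$$P(\text{not }\eta\text{-regular})\le C(1+\gamma dt)\,d^2\eta/\alpha. \tag{5.10}$$

Consider a flight between spontaneous reversals that starts with positive margin. Its phases remain distinct. Tangential contact with a wall would make two phases equal. So would simultaneous contact with two walls that share a coordinate. Thus all collisions are transversal, and simultaneous reflections act on disjoint coordinates. There are finitely many collisions, since each requires $y_i=0$ or $y_i+y_j=0$.

Suppose the margin is also positive at the end of the flight. A small displacement $h$ of the starting point then displaces the endpoint by $Oh$ and leaves the final signs unchanged. Here $O$ is the product of the reflections, which is a signed permutation matrix.

Estimate (5.10) applies to any cube in $K$, so almost every trajectory is $0$-regular. Such a trajectory can be run backwards. This proves the assertions about $\Phi_\omega$. Given $\omega$, the state at time $t$ is therefore uniform on $S_\omega=\Phi_\omega(Q\times\{\pm1\}^d)$, which gives the density bound.

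Now take an $\eta$-regular trajectory, and the open $\ell^\infty$ ball of radius $\eta/2$ about its starting point. During a flight all phases advance equally, so every point of the ball ends the first flight with positive margin. Since the ball is connected, a single isometry carries it onto the ball about the endpoint. This argument repeats for each flight.

If the start is also farther than $\eta$ from the boundary of $Q$, it follows that $(X_t+h,Z_t)\in S_\omega$ whenever $|h|_\infty<\eta/2$. Taking $\eta=3|h|_\infty$, we see that $\frac12\|q^0_t(\cdot+h)-q^0_t\|_1$ is at most $2d\eta/\alpha$ plus the right side of (5.10). $\diamond$

**Lemma 8** *As $n\to\infty$, the total variation distance of the fiber algorithm from stationarity at time $nt$ converges to the distance of $(X_t,Z_t)$ from $\mu\otimes\nu$.*

**Proof:** Divide space and time by $n$. The spontaneous reversals of the chain then have exactly the law of $\omega$. Fix $\omega$ and a $0$-regular start. We claim that the state of the chain at time $t$ converges in probability to that of the billiard. Away from the walls, this is the law of large numbers. At a one-variable wall, the first rejection performs the reflection.

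At a two-variable wall, consider the integer slack $nb_e-a_e\cdot x$ in the original units. On arrival, updates of both coordinates lower it. When it is zero, the next update of either coordinate, say $i$, is rejected and reverses $z_i$. Updates of $i$ now raise the slack, while updates of the other coordinate $j$ lower it.

The slack is thus a simple symmetric random walk, until an update of $j$ is attempted at slack zero and reverses $z_j$. By recurrence, the time this takes is bounded in probability as $n\to\infty$. Both signs have then been reversed, with negligible displacement. Simultaneous collisions involve other coordinates and do not interfere. This proves the claim.

Spread each lattice mass over a cube of side $1/n$, and take densities with respect to $dx\otimes\nu$. Given $\omega$, the transitions are doubly stochastic, so the density of the chain is at most $(1+o(1))\alpha^{-d}$. By the claim, it converges weakly to $\alpha^{-d}1_{S_\omega}$. As the densities are bounded, the mass of $S_\omega$ tends to one. Together with the upper bound, this forces convergence in $L^1$.

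We now average over $\omega$. The stationary densities also converge in $L^1$, and the lemma follows. $\diamond$

### 5.2 Entropy decay with velocities $\pm1$

Let $H(t)$ be the relative entropy of $(X_t,Z_t)$ with respect to $\mu\otimes\nu$. Write $H=H_x+H_z$, where $H_x$ is the relative entropy of $X_t$, and $H_z$ is the conditional relative entropy of the signs.

The flow without spontaneous reversals preserves $H$. Spontaneous reversals acting alone for time $t$ fix $H_x$, and multiply $H_z$ by at most $e^{-4\gamma t}$. This is the standard entropy contraction on the discrete cube. The densities are bounded, so we can pass to the limit in Trotter's product formula in $L^2$. We obtain
$$H(t_0)-H(t_1)\ge4\gamma\int_{t_0}^{t_1}H_z(t)\,dt. \tag{5.11}$$

To control $H_x$, we follow Lu [15] in differentiating the squared Wasserstein distance twice. Lu's estimate uses the fact that, relative to a Gaussian, a degenerate covariance costs infinite entropy. For signs the cost is finite, and we use the following lemma instead.

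**Lemma 9** *If a law $\lambda$ on $\{\pm1\}^d$ has covariance matrix $\Sigma$, and $0<\epsilon\le1/2$, then*
$$-\log\det(\Sigma+\epsilon I)\le C\log(1/\epsilon)\,{\rm KL}(\lambda\,\|\,\nu).$$

**Proof:** Let $u$ be the mean of $\lambda$, and $s_k$ the eigenvalues of $\Sigma$. Then $\sum(s_k-1)=-|u|^2$, and $|u|^2\le2\,{\rm KL}(\lambda\|\nu)$ because $\nu$ is sub-Gaussian. Put $F=\sum\min\{(s_k-1)^2,|s_k-1|\}$. Treating $s_k\ge1/2$ and $s_k<1/2$ separately,
$$-\log\det(\Sigma+\epsilon I)=|u|^2+\sum_k\big(s_k-1-\log(s_k+\epsilon)\big)\le|u|^2+C\log(1/\epsilon)\,F.$$

Obtain the matrix $B$ from $\Sigma-I$ by truncating its eigenvalues to $[-1,1]$. Then ${\rm tr}\,B^2\le F$ and $E_\lambda[z^TBz-{\rm tr}\,B]\ge F-|u|^2$. The Hanson–Wright inequality [22], in its moment form, states that for $\|B\|\le1$ and $0<\beta\le c$,
$$\log E_\nu\exp\{\beta(z^TBz-{\rm tr}\,B)\}\le C\beta^2\,{\rm tr}\,B^2 .$$
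The variational formula for entropy gives $\beta(F-|u|^2)\le{\rm KL}(\lambda\|\nu)+C\beta^2F$. A small fixed $\beta$ yields $F\le C\,{\rm KL}(\lambda\|\nu)$. $\diamond$

Let $\varphi_\delta$ be the centred Gaussian density with covariance $\delta^2I$. Put $q_t=q^0_t*\varphi_\delta$ and $\Psi(t)=\frac12W_2(q_t,\mu)^2$.

**Lemma 10** *Let $\delta=N^{-C_1}$ for a sufficiently large absolute constant $C_1$. Then, in the sense of distributions on $(0,N^2)$,*
$$\Psi''+2\gamma\Psi'\le-H_x+C(\log N)H_z+N^{-10}.$$

**Proof:** We may first average the laws over time with a narrow smooth kernel. This preserves the density bounds of Lemma 7, and $\Psi$, $H_x$ and $H_z$ converge as the kernel narrows.

Let $Y$ be $X_t$ plus independent noise with density $\varphi_\delta$. Let $u(y)$ and $\Sigma(y)$ be the mean and covariance of $Z_t$ given $Y=y$. They are smooth and bounded, with bounded spatial derivatives. The definition of the billiard gives
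$$\partial_tq+{\rm div}(qu)=0,\qquad q\,(\partial_t+u\cdot\nabla)u=-{\rm div}(q\Sigma)-2\gamma qu-\sum_ea_e\,(p_e*\varphi_\delta). \tag{5.12}$$
Here $p_e$ is twice the collision intensity, a finite non-negative measure on wall $e$. All terms in (5.12) have Gaussian decay in $y$.

Fix $t$, and let $T$ be the optimal transport map from $q_t$ to $\mu$. By the theorems of Brenier and McCann [25], $T$ is the gradient of a convex function. Its derivative is a positive semidefinite matrix-valued measure. The absolutely continuous part $G$ of this measure satisfies $\det G={\rm vol}(K)\,q_t$ almost everywhere.

Let $Y_{t'}$ follow the flow of $u$, so that it has density $q_{t'}$. The function $t'\mapsto\frac12E|Y_{t'}-T(Y_t)|^2$ lies above $\Psi$ and touches it at $t$. By (5.12), its second derivative is continuous, and bounded uniformly in $t$. Hence $\Psi$ is semiconcave, and it suffices to bound $\Psi''$ almost everywhere. Comparing derivatives at the point of contact,
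$$\Psi''+2\gamma\Psi'\le\int q|u|^2-\int(y-T)\cdot{\rm div}(q\Sigma)-\sum_e\int a_e\cdot(y-T)\,(p_e*\varphi_\delta).$$

Each integral in the last sum is non-negative. Indeed, $a_e\cdot T\le b_e$, while $a_e\cdot y$ averages to $b_e$ under a Gaussian centred on the wall.

In the middle term, we integrate by parts. The singular part of the derivative of $T$ contributes a non-positive amount, since $\Sigma$ is positive semidefinite. Using $|u|^2+{\rm tr}\,\Sigma=d$, we obtain
$$\Psi''+2\gamma\Psi'\le\int q\,(d-{\rm tr}\,\Sigma G)\le-\int q\log\det G-\int q\log\det(\Sigma+\epsilon I)+\epsilon\int q\,{\rm tr}\,G. \tag{5.13}$$
The second inequality applies $1-\lambda\le-\log\lambda$ to the eigenvalues of $(\Sigma+\epsilon I)G$.

We bound the three terms on the right, starting with the last. For any $x_0\in K$,
$$\int q\,{\rm tr}\,G\le-\int\nabla q\cdot(T-x_0)\le N^2/\delta.$$
Take $\epsilon=\delta N^{-13}$, so that the last term is at most $N^{-11}$. The middle term is then at most $C(\log N)H_z$, by Lemma 9 and convexity of relative entropy.

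It remains to compare $\int q\log\det G=\int q\log({\rm vol}(K)\,q)$ with $H_x=\int q^0\log({\rm vol}(K)\,q^0)$. Put $g=q^0+\delta\varphi_1(\cdot-x_0)$. Then
$$\int q\log q\ge\int q\log g-\delta,\qquad\int q^0\log q^0\le\int q^0\log g.$$
Lemma 7 gives $\|q-q^0\|_1\le N^C\delta$ and $|\log g(y)|\le N^C+\log(1/\delta)+|y-x_0|^2$. By Cauchy–Schwarz,
$$\Big|\int(q-q^0)\log g\Big|\le N^C\delta^{1/2}\log(1/\delta).$$
For large $C_1$, the first term on the right of (5.13) is therefore at most $-H_x+N^{-11}$. $\diamond$

**Proof of Theorem 3:** By (5.9), $\Psi\le2\tau^2H+d\delta^2\le2\tau^2(H+N^{-10})$. Integrate Lemma 10 over $[t,t+\ell]$ against one arch of $\sin^2$, which vanishes with its derivative at both ends. Using (5.11) and the monotonicity of $H$,
$$\frac\ell2H(t+\ell)\le\frac{C\log N}{\gamma}H(t)+C\tau^2\Big(\frac1\ell+\gamma\Big)\big(H(t)+N^{-10}\big)+\ell N^{-10}.$$
Both $(\log N)/\gamma$ and $\tau^2\gamma$ equal $\tau\sqrt{\log N}$. If $\ell$ is a large constant multiple of this quantity, then
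$$H(t+\ell)\le\tfrac12H(t)+3N^{-10}.$$
Since $H(0)\le N^2$, we reach $H\le N^{-2}$ after $C\log N$ such intervals. Their total length is less than $N^2$, as Lemma 10 requires. Pinsker's inequality and Lemma 8 finish the proof. $\diamond$

## 6 Examples and relationships to other work

### 6.1 Contingency tables

The $2\times2$ moves form a Markov basis for $I\times J$ tables with given margins [9]. For fixed $I$ and $J$, Theorem 2(a) shows that the fiber algorithm has relaxation time of the order of the diameter $D$, against $D^2$ for the reversible walk. This holds for all margins, including mixtures of very small and very large ones. It accounts for the experiment reported in [8]. With moves along all cycles of the table, Theorem 2(b) gives the square-root law for the hypergeometric distribution of Fisher's exact test.

Theorem 1 also applies to tables of growing size, with $M=1$ and $\Delta\le4IJ$. For fixed $I$ and total count $n$, the Gibbs sampler mixes in time polynomial in $J$ and $\log n$ [7]. The fiber algorithm, with $\theta=1/(2n+2)$, therefore mixes in time $n\,{\rm poly}(J,\log n)$.

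### 6.2 Order-preserving maps

Given a partial order on $d\ge2$ elements, let $K$ consist of the $x\in[0,1]^d$ with $x_i\le x_j$ whenever $i\prec j$. The lattice points of $nK$ are the order-preserving maps into $\{0,\ldots,n\}$. Plane partitions in a box are an example.

The measure $\mu$ is the image, under the coordinatewise normal distribution function, of a standard Gaussian conditioned on a convex cone. The conditioned Gaussian satisfies (5.9) with $\tau=1$ [25]. The map is a contraction, so $\mu$ does too. Any linear extension supplies a cube of side $1/d$ in $K$. Theorem 3 thus gives mixing in $O(n\log^{3/2}d)$ sweeps, with one constant for all partial orders.

Under $\mu$, the sum $\sum x_i$ is distributed as a sum of independent uniform variables. Using it as a test function gives $t_{\rm Met}\ge(1/6-o(1))n^2$. For a total order, lines have typical length $n/d$, and the same test function gives $t_{\rm Gibbs}\ge cd^2$. Replacing each Gibbs update by a directed run would suggest a time of order $nd$. The fiber algorithm is faster than this by nearly a factor of $d$.

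### 6.3 Polynomial weights

The following statement was conjectured in [8, Section 5.3]. It has a direct proof. We use the original discrete-time chain, with directions chosen uniformly.

**Proposition 1** *Let $\pi$ on $\{1,\ldots,n\}^d$ be proportional to a polynomial with non-negative coefficients. With coordinate moves and $\theta=1/n$, the worst-case total variation mixing time is of order $n$. The constants depend only on $d$ and the degree.*

**Proof:** For the lower bound, chains started at opposite corners have disjoint supports for about $n/2$ steps.

For the upper bound, note that upward moves within the box are always accepted. Downward moves from $x_i\ge n/2$ are accepted with probability at least $1-C/n$. Condition on the directions chosen in $10dn$ steps. For large $n$, with probability at least $1/2$, each direction occurs between $9n$ and $11n$ times.

Fix integers $b_i\in[1,n/2]$. We define a modified chain that ends at $x_i=n-b_i$, with all signs negative. Coordinate $i$ first runs without spontaneous reversals until it is rejected at the top. This takes at most $2n$ of its updates. It then makes $m$ excursions, and finally descends $b_i$ steps. An excursion descends $k\le n/2$ steps, reverses spontaneously on the last of them, climbs back, and is rejected at the top. It uses $2k+1$ updates.

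Choose $m\in\{20,21\}$ to give the correct parity. At least $cn^{m-1}$ lists of depths then use exactly the remaining updates. The modified chain picks one of these lists uniformly.

In the true chain, each prescribed spontaneous reversal has probability at least $c/n$, and each other prescribed outcome has probability at least $1-C/n$. So the modified law on paths is at most $Cn^d$ times the true law. From any start, each of the $\lfloor n/2\rfloor^d$ target states is therefore reached with probability at least $cn^{-d}$. Doeblin's argument gives the result. $\diamond$

### 6.4 Relationships to other results

The closest discrete results that we know are those of Eberle and Lörler [12], who find the relaxation time of a lifted walk on the discrete torus, and of Dubail [10], who treats persistent Metropolis chains in discrete time. Dubail obtains a quadratic gain in the step size for Lipschitz or smooth convex potentials on continuous spaces, with constants that in general depend on the dimension. Monmarché [20] studies a related zig-zag walk on $\mathbb Z^d$. Theorem 1 allows hard constraints and lines of any length, and its constant is independent of the dimension.

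On the reversible side, diffusive bounds for tables with large margins are due to Chung, Graham and Yau [6]. Stanley and Windisch [23] bound the Gibbs relaxation time in fixed dimension under an additional hypothesis on the Markov basis. Lemma 5 needs no such hypothesis.

For smooth targets, the continuous counterpart of the fiber algorithm is the Zig-Zag process [3]. Its known rates do not give a square root in the condition number [18], and Lu and Luo [17] prove worst-case lower bounds for it. With Gaussian velocities, the square root is known in $L^2$ on convex domains [11], and in entropy for log-concave targets [15, 21, 19]. Monmarché and Wang [21] also give an obstruction to entropy decay for the Zig-Zag process, and Lu and Luo [16] treat the bouncy particle sampler by truncating the transport argument. The new ingredients of Theorem 3 are the emergence of elastic collisions from Metropolis rejections and the persistence of regularity in Lemma 7.

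Wang [26] has used reflected coordinate paths and optimal transport in the order polytope to analyse a different chain, which samples linear extensions in nearly quadratic time. We claim no improvement on that running time.

## 7 Scope and limitations

Theorems 1 and 2 concern $L^2$ relaxation. For the uniform distribution on a fiber of diameter $D$, they give a worst-case mixing time of $O(D\log D)$ in both $\chi^2$ and total variation distance. At this reversal rate, the logarithm is needed for $\chi^2$ distance even for the walk on a path in [8]. We have not shown that it can be removed in total variation for a general Markov basis. The constants in Theorem 2 depend on the Graver basis of $A$ and may be very large.

Theorem 3 is explicit in the dimension, but it does not say how large $n$ must be. It also starts from a small cube rather than from an arbitrary point. Its restriction on the walls is essential to the proof, because reflection in a general hyperplane does not map sign vectors to sign vectors. For walls involving three or more coordinates, rejections need not conserve momentum along the wall. It remains open whether another choice of lines can recover the square root in the dimension for such problems, in particular for large contingency tables.
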